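# Linear network codes for vector-linear function computation over planar networks with sources on one face

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vector-linear function computation over acyclic planar networks of arbitrary depth. The sources lie on one face, and there is either one sink, placed anywhere, or several sinks on that same face. For every linear target, we prove that the linear computing capacity, with unrestricted block length, is the value of an explicit linear program. It is rational, attained, and computable in polynomial time. This includes multiple-unicast networks and sum-networks of this form.

For a single sink, we then prove a max-flow min-cut theorem. We determine exactly which targets attain the cut-set bound on all such networks with a given cyclic order of the sources, even when nonlinear codes are allowed. Almost all targets over a large field do. For every single-sink target on $s$ sources, linear codes come within a factor $O(\log s)$ of the bound. We also determine the capacity of every MDS target on cyclic three-layer networks.

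**Index Terms.** Network function computation, vector-linear functions, planar networks, linear capacity, cut-set bound, parity checks.

## I. Introduction

In sensing systems, interconnection fabrics and distributed learning, data often travel several hops to a terminal that wants only a few linear combinations of them. Intermediate nodes can combine the data on the way. The benefit is measured by the computing capacity, the largest number of instances of the target function that can be delivered per use of the network [1].

For a vector-linear target $f(x)=Tx$, cut-set bounds are available on every network [1], [6], [7]. They are tight for the sum and the identity. Other exact results concern special ranks or small networks: certain targets of rank $s-1$ [2], the diamond network [12], and three-layer networks with three sources [5]. Even the linear capacity is difficult to evaluate, because the block length is unbounded. On general networks, some questions about vector-linear codes are undecidable [11].

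Xu and Ge [19] studied three-layer networks. They found the optimal load when the row space received by the sink is prescribed, and left the choice of that space and of the block length as an outer problem. For MDS targets under sparse cyclic access, they built codes from a sliding sequence of parity checks. These codes are optimal when the cut-set bound is an integer.

We show that parity checks on sliding windows of varying length describe *all* linear codes on a large class of multi-hop networks. We call them *disk networks*. They are planar, their sources lie on one face, and they have either a single sink or all sinks on that face. The class contains grids with boundary sources and outerplanar networks. It is the directed acyclic counterpart of the setting of the Okamura–Seymour theorem [15].

Sweeping a disk network inward from its boundary produces cuts whose edges are cyclically ordered. On each cut, a code is determined by parity checks attached to windows. Each check on the next cut is a linear combination of earlier checks, and the only nonlinear requirement is that certain sets of checks be bases. This is a multicast problem for the checks, so it reduces to flows.

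Our main contributions are the following.

1. For every disk network and all linear demands, the linear computing capacity is the value of a linear program that can be solved in polynomial time (Theorem 3). This solves the outer problem for this class, at any depth.

2. For a single sink, we characterize the targets whose capacity equals the cut-set bound on every disk network (Theorem 5). If $T$ has rank $k$ and no zero column, the condition has two parts. Every $k$ cyclically consecutive columns must be independent, and the parity-check directions of [19] must form an MDS matrix. Almost all targets over large fields satisfy this condition.

3. For every single-sink disk network and every linear target, linear codes achieve the cut-set bound within a factor $O(\log s)$ (Theorem 4). For MDS targets the factor is at most two (Corollary 2). On cyclic three-layer networks MDS targets lose nothing (Theorem 6), which closes the fractional gap left in [19].

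We do not determine whether nonlinear codes can help on disk networks for targets outside Theorem 5.

Section II gives the model and discusses related work. Section III develops the parity-check representation. Section IV determines the linear capacity. Section V treats the cut-set bound, and Section VI concludes.

*Notations.* Let $[a]=\{1,\dots,a\}$, and let $[a:b]_s$ be the interval $a,\dots,b$ read modulo $s$. The $j$-th column of $T$ is $\mathbf t_j$, and $T_A$ consists of the columns indexed by $A$. For a subspace $V\subseteq X$, its annihilator in the dual space $X^*$ is $V^\perp$. For an indexed family of subspaces, $V(A)=\sum_{e\in A}V_e$.

## II. Model and Preliminaries

### A. Network function computation and the cut-set bound

A network $\mathcal N$ is a connected directed acyclic graph $G=(\mathcal V,\mathcal E)$, with parallel edges allowed. Connectivity always refers to the underlying undirected graph. The sources $\sigma_1,\dots,\sigma_s$ have no incoming edges, and the sinks $\gamma_1,\dots,\gamma_p$ have no outgoing edges. Every node lies on a path from a source to a sink.

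Sink $\gamma_i$ demands $T^{(i)}x$, where $T^{(i)}\in\mathbb F_q^{k_i\times s}$ has rank $k_i\ge1$. Stacking these matrices gives $T\in\mathbb F_q^{k\times s}$. Multiple unicast is the case where each $T^{(i)}$ is a different unit row, and a sum-network is the case where each is the all-ones row. We assume that each sink is reachable from every source on which its demand depends, since otherwise no code exists.

In an $(\ell,n)$ code, each source holds $\ell$ symbols, each edge carries $n$ symbols computed from the inputs of its tail, and each sink recovers $\ell$ instances of its demand with zero error. The capacity $C(\mathcal N,T)$ is the supremum of $\ell/n$. The linear capacity $C_{\rm lin}(\mathcal N,T)$ is the supremum over $\mathbb F_q$-linear codes.

When $p=1$, we call the sink $\gamma$ and assume that $T$ has no zero column. For $F\subseteq\mathcal E$, let $I_F$ be the set of sources that cannot reach $\gamma$ after $F$ is deleted.

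**Theorem 1** ([1], [7]). *For a single sink,*
$$C(\mathcal N,T)\le \overline C(\mathcal N,T)\triangleq\min_{F:\,I_F\ne\emptyset}\frac{|F|}{\operatorname{Rank}(T_{I_F})}.$$

We also use Rado's theorem.

**Lemma 1** ([17]; see [19, Lemma 1]). *Subspaces $W_1,\dots,W_t$ contain linearly independent vectors $w_a\in W_a$ if and only if $\dim\sum_{a\in S}W_a\ge|S|$ for every $S\subseteq[t]$.*

Finitely many nonzero polynomials over a finite field have a common non-root over some finite extension. We use this fact without further comment.

### B. Disk networks

**Definition 1.** A network is a *disk network* if it has a crossing-free drawing in a closed disk that meets the boundary exactly in the sources and, when $p\ge2$, the sinks. The sources are numbered in boundary order. Sources and sinks may interleave arbitrarily.

One example will be needed later. The *ring grid* of depth $r\le s$ has nodes $w_{a,d}$ for $a\in[s]$ and $d\in[r]$, with $w_{a,1}=\sigma_a$. For $d\ge2$, bundles of parallel edges run from $w_{a,d-1}$ and $w_{a+1,d-1}$ to $w_{a,d}$. Thus $w_{a,r}$ is reachable exactly from the sources in $[a:a+r-1]_s$.

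Draw the layers on concentric circles and join the last layer to a central sink. The result is a disk network. With sufficiently wide bundles, it models the cyclic access system of [19].

### C. Linear codes as subspace assignments

Add a node $o$ with one artificial edge, called a *port*, to each source. When $p\ge2$, also add a port from $o$ to each sink.

*Boundary data* consist of a space $X=X_1\oplus\dots\oplus X_p$ over a finite field and subspaces $U_1,\dots,U_s$ of $X$. We require $U_j$ to lie in the sum of the $X_i$ for which $\gamma_i$ is reachable from $\sigma_j$. When $p=1$, we also require $\sum_jU_j=X$. The *port space* $U_e$ is $U_j$ at the port of $\sigma_j$ and $X_i$ at the port of $\gamma_i$. The boundary data of $T$ at length $\ell$ are
$$X_i=\mathbb F_q^\ell\otimes\mathbb F_q^{k_i},\qquad U_j=\mathbb F_q^\ell\otimes\mathbf t_j. \tag{1}$$

**Definition 2.** A *realization with load $n$* assigns a subspace $V_e\subseteq X$ to every edge so that:

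- $V_e=U_e$ on ports, and $\dim V_e\le n$ for $e\in\mathcal E$;
- $V({\rm In}(v))\subseteq V({\rm Out}(v))$ for every non-sink $v\in\mathcal V$;
- $V({\rm In}(\gamma_i))\subseteq X_i$ for every sink.

**Lemma 2.** *On any network, a linear $(\ell,n)$ code exists if and only if the data (1) have a realization with load $n$. A realization over $\mathbb F_{q^d}$ gives an $\mathbb F_q$-linear $(d\ell,dn)$ code.*

*Proof:* Given a code, let $D_e:\mathbb F_q^n\to X$ describe the change in the decoded outputs when a vector is added to the content of $e$. Let $V_e$ be its image. If $e$ enters $\gamma_i$, then $V_e\subseteq X_i$. If $e$ enters a non-sink $v$, then $D_e=\sum_{e'\in{\rm Out}(v)}D_{e'}M_{e',e}$, where the $M_{e',e}$ are the local coding matrices. By correctness of the code, the same identity holds at $\sigma_j$ with the map $\mathbf x_j\mapsto\mathbf x_j\otimes\mathbf t_j$ on the left. This gives a realization.

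Conversely, let each edge carry a vector of $V_e$. Source $\sigma_j$ starts with $\mathbf x_j\otimes\mathbf t_j$. Each non-sink adds its inputs and linearly splits the result into a sum of vectors from its outgoing spaces. The vectors reaching the sinks add up to $\sum_j\mathbf x_j\otimes\mathbf t_j$. The part reaching $\gamma_i$ lies in $X_i$, so it is the required component.

For the last claim, expand each symbol in an $\mathbb F_q$-basis of $\mathbb F_{q^d}$. The target acts coordinatewise because its entries lie in $\mathbb F_q$. ∎

### D. Related models and prior results

*1) Linear computation.* Our starting point is the sliding construction in [19, Lemmas 6–8], including its use of Rado's theorem and of a product of determinants. That construction uses one cut and windows of one length. Huang et al. [8] proposed optimal codes for random targets under cyclic access, and verified decodability numerically in the cases that they did not prove. Sun [18] showed that, when users hold coded observations, dimensions of sums and intersections need not determine the capacity. Theorem 3 shows that such dimensions do determine the linear capacity of disk networks. We pass from flows to coefficients by the multicast argument of Koetter and Médard [10].

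*2) Planar networks in algebraic combinatorics.* Postnikov [16] studied the matrices obtained from scalar weights on a graph in a disk. For reduced graphs with nonzero weights, Muller and Speyer [14], extending Marsh and Scott [13], described these matrices by the nonvanishing of minors of a *twist*. This is the closest precedent for Theorem 5, and the parity directions of [19] are the columns of the twist up to scaling and indexing. Our Lemma 4 is a subspace version of the twist and of the juggling patterns of [9].

We do not use these results in our proofs. The capacity problem involves arbitrary, non-reduced networks and the matrices $I_\ell\otimes T$, which are far from generic even when $T$ is generic.

## III. Parity-Check Representation of Linear Codes

Fix a disk network and boundary data.

### A. Regions and their cycles

Fix a topological order in which the sinks come last. We define a rooted tree of *regions*. The root is $\mathcal V$. If a region $K$ is not a single sink, let $v$ be its first node, and let the children of $K$ be the connected components of $K\setminus\{v\}$.

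No edge leaves a region. Every non-sink is the first node of exactly one region, and the leaves are the single sinks. When $p=1$, the tree is a path.

Let $C_K$ be the set of edges, including ports, that enter $K$. Put
$$X_K=\bigoplus_{\gamma_i\in K}X_i,\qquad N_K=\dim X_K.$$
For a child $L$ of $K$, put
$$B_L=C_K\cap C_L,\qquad A_L=C_K\setminus B_L,\qquad O_L=C_L\setminus B_L.$$
The set $O_L$ consists of the edges from $v$ to $L$. The set $A_L$ consists of ${\rm In}(v)$ and the sets $B_{L'}$ of the other children $L'$. Both $O_L$ and $A_L$ are nonempty.

**Lemma 3.** *The sets $C_K$ have cyclic orders with the following properties. At the root, the order is the boundary order. For each child $L$ of $K$, the set $A_L$ is a consecutive block of $C_K$, and $C_L$ is obtained by replacing this block with $O_L$.*

*Proof:* We maintain a drawing on the sphere of the graph on $K\cup\{o\}$ in which all edges of $C_K$ start at $o$. We order $C_K$ by the rotation at $o$. For the root, place $o$ outside the disk.

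Both $L$ and $K\setminus L$ are connected. Suppose that two edges of $B_L$ alternate around $o$ with two edges of $A_L$. The first pair lies on a cycle in $L\cup\{o\}$, and the second on a cycle in $(K\setminus L)\cup\{o\}$. These cycles meet only at $o$ and cross there, which is impossible on the sphere. Hence $A_L$ is consecutive.

Now contract a spanning tree of $K\setminus L$ and one edge of $A_L$, and delete all loops. This gives the drawing for $L$, with $O_L$ in place of $A_L$. ∎

### B. Parity systems on a cycle

Consider $m$ cyclically ordered edges, indexed modulo $m$. *Gap* $g$ lies between edges $g$ and $g+1$. A *window* is a pair of integers $I=(a,b)$ with $0\le b-a\le m-1$, up to simultaneous shifts by $m$. It *touches* the gaps $a,\dots,b$, and its edge set is $E(I)=\{a+1,\dots,b\}$. It *covers* every subset of $E(I)$. A window always misses at least one edge, and its edge set may be empty.

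**Definition 3.** A *parity system* in a space $Y$ is a finite family of *checks*. Each check is a functional in $Y^*$ placed on a window. For every gap, the checks touching it must form a basis of $Y^*$. The system *defines* $V_e$ to be the common kernel of the checks covering $e$.

**Lemma 4.**

1. *In a parity system, the checks covering a nonempty consecutive set $A$ form a basis of $V(A)^\perp$. For $A=\emptyset$, they span $V(A)^\perp=Y^*$.*
2. *Any subspaces $V_1,\dots,V_m$ with sum $Y$ are defined by some parity system.*

*Proof:* Unroll the cycle, making a copy of each check for every integer pair that represents its window. For $a\le b$, let $\mathcal H(a,b)$ be the set of copies on pairs $(a',b')$ with $a'\le a$ and $b'\ge b$. Each check has at most one copy in this set. The set $\mathcal H(g,g)$ corresponds to the checks touching $g$. For $a<b$, the set $\mathcal H(a,b)$ corresponds to the checks covering $a+1,\dots,b$, since every window misses an edge.

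1) The sets $\mathcal H(a,b)$ and $\mathcal H(b,b+1)$ are subsets of the basis $\mathcal H(b,b)$, and their intersection is $\mathcal H(a,b+1)$. Hence
$$\operatorname{Span}\mathcal H(a,b)\cap V_{b+1}^\perp=\operatorname{Span}\mathcal H(a,b+1).$$
Induction on $b-a$ proves the claim. The case $A=\emptyset$ is immediate.

2) Let $W(a,b)=(V_{a+1}+\dots+V_b)^\perp$, and let $w(a,b)$ be its dimension. It is zero when $b-a\ge m$. On each window $(a,b)$, place a basis of a complement of $W(a-1,b)+W(a,b+1)$ in $W(a,b)$. Downward induction on $b-a$ shows that $\mathcal H(a,b)$ spans $W(a,b)$.

Since $W(a-1,b)\cap W(a,b+1)=W(a-1,b+1)$, the number of checks on $(a,b)$ is
$$w(a,b)-w(a-1,b)-w(a,b+1)+w(a-1,b+1).$$
These numbers telescope to give $|\mathcal H(a,b)|=w(a,b)$. Thus $\mathcal H(a,b)$ is a basis of $W(a,b)$. The cases $b=a$ and $b=a+1$ prove the claim. ∎

### C. The representation theorem

Let $L$ be a child of $K$, and let $I$ be a window of $C_L$. Its *shadow* in $C_K$ is
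$${\rm sh}(I)=\begin{cases}(E(I)\cap B_L)\cup A_L,& O_L\subseteq E(I),\\ E(I)\cap B_L,&\text{otherwise.}\end{cases}$$

The shadow is empty or consecutive in $C_K$. In the first case this follows from Lemma 3. In the second, cut $C_L$ at an edge of $O_L\setminus E(I)$. Then $E(I)$ and $B_L$ are intervals of a line, and so is their intersection.

A window of $C_K$ that covers ${\rm sh}(I)$ is a *predecessor* of $I$.

**Definition 4.** A *parity tree with load $n$* consists of a parity system on $C_K$ in $X_K$ for every region $K$. Writing $V^K_e$ for the spaces that it defines, we require the following.

- **(P1)** The root system defines the port spaces.
- **(P2)** For each non-root $L$, every check on a window $I$ of $C_L$ is the restriction to $X_L$ of a linear combination of checks on predecessors of $I$.
- **(P3)** We have $\dim V_e^K\le n$ for $e\in C_K\cap\mathcal E$, and $\dim V^K(B_L)\le N_L$ for every child $L$ of $K$.

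At the root, (P3) follows from (P1) and the definition of boundary data.

**Theorem 2.** *On a disk network, boundary data have a realization with load $n$ if and only if they have a parity tree with load $n$.*

*Proof:* Take a realization. Following edges toward the sinks shows that $V_e\subseteq X_K$ for $e\in C_K$. Moreover, $V(C_K)=X_K$. For $p\ge2$, this holds because $C_K$ contains the ports of the sinks in $K$. For $p=1$, it follows by induction from the root. By Lemma 4(2), the spaces on each $C_K$ are defined by a parity system. These systems satisfy (P1) and (P3).

Let $L$ be a child of $K$, and let $\pi:X_K\to X_L$ be the coordinate projection. It annihilates the spaces of all edges entering other children. The inclusion at the first node of $K$ therefore gives $\pi V(A_L)\subseteq V(O_L)$. If $h$ is a check on a window $I$ of $C_L$, then $h\circ\pi$ annihilates $V({\rm sh}(I))$ and restricts to $h$. Lemma 4(1) gives (P2).

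Conversely, take a parity tree. We first show, moving down from the root, that
$$V_e^K\subseteq V_e^L\qquad(e\in B_L). \tag{2}$$
If $p\ge2$, then (P1) and the earlier instances of (2) give $V^K(B_L)\supseteq X_L$, through the ports of the sinks in $L$. By (P3),
$$V^K(B_L)=X_L\qquad(p\ge2). \tag{3}$$
Thus $V_e^K\subseteq X_L$ for $e\in B_L$. This inclusion is trivial when $p=1$. If a window of $C_L$ covers $e$, then so do its predecessors. By (P2), its checks annihilate $V_e^K$. This proves (2).

For $e\in\mathcal E$, let $V_e=V_e^K$, where $K$ is the deepest region that $e$ enters. Give the ports their prescribed spaces. The load and sink conditions hold.

It remains to check a non-sink $v$, the first node of a region $K$. We have $V({\rm In}(v))\subseteq V^K({\rm In}(v))$. Write a vector of the latter space as $z=\sum_Lz_L$, where $L$ ranges over the children and $z_L\in X_L$.

The space $V^K(A_L)$ contains $z$. By (3), it also contains $z_{L'}$ for every other child $L'$. Hence it contains $z_L$. By (P2), every check covering $O_L$ annihilates $z_L$. Lemma 4(1) and (2) now give $z_L\in V^L(O_L)\subseteq V(O_L)$. Therefore $z\in V({\rm Out}(v))$. ∎

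## IV. Linear Computing Capacity of Disk Networks

### A. The linear program

For a root window $J$, let $U(J)$ be the sum of the port spaces in $E(J)$. For a region $K$ and a family $\mathcal J$ of root windows, define the *parity rank*
$$\rho_K(\mathcal J)\triangleq\dim\sum_{J\in\mathcal J}U(J)^\perp\big|_{X_K}=N_K-\dim\Big(X_K\cap\bigcap_{J\in\mathcal J}U(J)\Big). \tag{4}$$

The *window graph* has a vertex for every window of every region, and an arc from each predecessor of a window to that window. Introduce a variable $x_I\ge0$ for each non-root window. It represents the number of checks on $I$. For every non-root region $K$, impose the following constraints. The sums in (L1) and (L2) range over the windows of $C_K$.

**(L1)** For every gap $g$ of $C_K$,
$$\sum_{I\text{ touches }g}x_I=N_K.$$

**(L2)** For every $e\in C_K\cap\mathcal E$ and every child $L$ of $K$,
$$\sum_{I\text{ covers }e}x_I\ge N_K-n,\qquad\sum_{I\text{ covers }B_L}x_I\ge N_K-N_L.$$

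**(L3)** For every gap $g$ of $C_K$, the window graph has a flow of value $N_K$ from the root windows to the windows of $C_K$ touching $g$. At most $x_I$ units enter each non-root window $I$. The amounts $y_J$ leaving the root windows satisfy
$$\sum_{J\in\mathcal J}y_J\le\rho_K(\mathcal J)\qquad\text{for every }\mathcal J. \tag{5}$$

Each pair $(K,g)$ has its own flow variables. As in multicast, different flows do not compete for the capacities $x_I$.

For the data (1), both $N_K$ and $\rho_K(\mathcal J)$ are $\ell$ times their values at $\ell=1$. Hence (L1)–(L3) form a homogeneous linear system in $\ell$, $n$, $x$ and the flows, and we may let $\ell$ be real.

**Theorem 3** (Linear capacity). *For every disk network and every linear target,*
$$C_{\rm lin}(\mathcal N,T)=\max\{\ell\ge0:\ \text{(L1)–(L3) have a real solution with }n=1\}.$$
*This value is rational and is attained by an $\mathbb F_q$-linear code. It can be computed in time polynomial in the size of $(\mathcal N,T)$.*

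The proof rests on the following lemma, which holds for arbitrary boundary data.

**Lemma 5.** *A realization with load $n$ gives an integer solution of (L1)–(L3). An integer solution gives a realization with load $n$ over a finite extension field.*

*Proof:* Given a realization, take a parity tree from Theorem 2, and let $x_I$ count the checks on $I$. Definition 3 gives (L1). Lemma 4(1) and (P3) give (L2).

Fix $(K,g)$, and regard all checks of $K$ and its ancestors as functionals on $X_K$. The $N_K$ checks touching $g$ have nonzero determinant. Expand this determinant multilinearly using (P2). Some term is nonzero. We can therefore replace each check by one check on a predecessor window and still have a basis.

Repeat this up to the root. We obtain $N_K$ paths in the window graph. At each region the chosen checks are distinct, so the capacities $x_I$ are respected. The chosen root checks on windows in $\mathcal J$ lie in $\sum_{J\in\mathcal J}U(J)^\perp$ and are independent on $X_K$. This gives (5).

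Conversely, take an integer solution. Choose the root system by Lemma 4(2). On every other window $I$, place $x_I$ checks. Define each as the restriction of a combination of all checks on predecessors of $I$, with new indeterminates as coefficients. By (L1), the checks touching a gap $g$ of $C_K$ have a determinant $\Delta_{K,g}$. We claim that this polynomial is nonzero.

Decompose the flow for $(K,g)$ into $N_K$ paths, starting at root windows $J_1,\dots,J_{N_K}$. At every non-root window, assign distinct checks to the paths that use it. By (5) and Lemma 1, there are $h_a\in U(J_a)^\perp$ whose restrictions form a basis of $X_K^*$.

By Lemma 4(1), $h_a$ is a combination of root checks covering $E(J_a)$. All of these lie on predecessors of the next window of path $a$. Specialize the coefficients so that the first check assigned to this path is the restriction of $h_a$, and each later check is the restriction of the preceding one. Different paths use different checks, so these choices are compatible. They make $\Delta_{K,g}$ nonzero, proving the claim.

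Choose coefficients in a finite extension so that every $\Delta_{K,g}$ is nonzero. Each region now has a parity system. Conditions (P1) and (P2) hold by construction, and (P3) follows from (L2) and Lemma 4(1). Theorem 2 gives a realization. ∎

*Proof of Theorem 3:* By Lemmas 2 and 5, a linear $(\ell,n)$ code gives a solution. Dividing it by $n$ gives a feasible point of value $\ell/n$. Conversely, a rational feasible point of positive value can be scaled to an integer solution. The same lemmas turn it into an $\mathbb F_q$-linear code with that rate.

The program has integer coefficients. Some code exists, and no code has rate above $|\mathcal E|$. The optimum is therefore positive, finite and attained at a rational point. This proves the formula and attainment.

There are polynomially many variables, and polynomially many constraints other than (5). The function
$$\mathcal J\mapsto\rho_K(\mathcal J)-\sum_{J\in\mathcal J}y_J$$
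is submodular, and Gaussian elimination evaluates it. Submodular minimization thus finds a violated instance of (5), if one exists, in polynomial time. The ellipsoid method then solves the program in polynomial time [4]. ∎

**Remark 1.** Codes that are linear over a subfield of $\mathbb F_q$ cannot exceed $C_{\rm lin}$ on a disk network. Passing to the subfield multiplies $n$, $N_K$ and all the ranks (4) by the same factor, so the program is unchanged. This differs from the model of [18].

For a single sink, $\rho_K$ does not depend on $K$, and we write it as $\rho_U$. The spaces $U_j$ enter the system only through the right side of (5). Lemma 5 therefore lets us transfer codes between targets.

**Corollary 1** (Comparison). *On a single-sink disk network, let $U$ and $U'$ be boundary data in spaces of equal dimension, with $\rho_U(\mathcal J)\ge\rho_{U'}(\mathcal J)$ for every $\mathcal J$. If $U'$ has a realization with load $n$, then so does $U$ over a finite extension field.*

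### B. The gap to the cut-set bound

The next theorem limits the possible gain from nonlinear coding. Its proof uses tree packing, as in [1]. It also uses a recursion on separating paths, similar to those used for planar directed Steiner trees [3].

**Theorem 4.** *For every single-sink disk network and every linear target,*
$$C_{\rm lin}(\mathcal N,T)\ge\overline C(\mathcal N,T)/\lambda,\qquad\lambda=7+6\log_{3/2}(sk).$$

*Proof:* Consider a tree $\tau$ directed toward $\gamma$ that contains all sources. If $S_e$ is the set of sources whose tree path uses $e$, let $e$ carry $\sum_{j\in S_e}\mathbf t_jx_j$. This takes $r_\tau(e)=\operatorname{Rank}(T_{S_e})$ symbols per instance. By the minimax theorem and time sharing, it suffices to find, for any edge weights $w_e\ge0$, a tree with
$$\sum_ew_er_\tau(e)\le\lambda\,w(\mathcal E)/\overline C. \tag{6}$$

By Menger's theorem, any source set $A$ has at least $\overline C\operatorname{Rank}(T_A)$ edge-disjoint paths to $\gamma$. Start the tree with the lightest such path for $A=[s]$. It contributes at most $w(\mathcal E)/\overline C$ to (6).

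Now grow the tree in rounds. A *run* is a maximal cyclic interval of sources not yet in the tree. For a run $R$, let $\mathcal E_R$ consist of the edges on paths from $R$ that meet the tree only at their last node. The tree path between the two sources bordering $R$ separates $R$ from every other run. Hence the sets $\mathcal E_R$ are disjoint.

In one round, treat every run $R$, of size $z$ and rank $r$, as follows. Split it into halves of sizes $\lceil z/2\rceil$ and $\lfloor z/2\rfloor$. In each half of rank at least $r/3$, take the shortest subinterval next to the splitting point that has rank at least $r/3$. This subinterval has a path to the tree of weight at most $3w(\mathcal E_R)/(r\overline C)$. Add these paths, stopping the second if it meets the first.

In the final tree, only sources of $R$ use the added edges. Indeed, a source of another run $R'$ reaches the old tree through $\mathcal E_{R'}$ and then stays in it. The added edges thus have load at most $r$, and they contribute at most $6w(\mathcal E_R)/\overline C$. A whole round contributes at most $6w(\mathcal E)/\overline C$.

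A run of size one disappears. Otherwise, each new run either lies in one half and has size at most $2z/3$, or crosses the splitting point and has rank less than $2r/3$. The product of size and rank therefore falls by a factor of at least $3/2$. There are at most $1+\log_{3/2}(sk)$ rounds, which proves (6). ∎

## V. Targets That Attain the Cut-Set Bound

Throughout this section there is a single sink.

### A. The characterization

Let $Z_i=[i-k+2:i]_s$, an interval of $k-1$ sources. Suppose that every $k$ cyclically consecutive columns of $T$ are independent. As in [19, Lemma 6], let $\mathbf q_i\ne\mathbf 0$ be orthogonal to the columns in $Z_i$. It is unique up to scaling.

**Definition 5.** The target $T$ is *twist-MDS* if every $k$ cyclically consecutive columns are independent and every $k$ of the vectors $\mathbf q_1,\dots,\mathbf q_s$ are independent.

**Theorem 5** (Max-flow min-cut). *Let $T\in\mathbb F_q^{k\times s}$ have rank $k$ and no zero column.*

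1. *If $T$ is twist-MDS, then every single-sink disk network satisfies*
$$C(\mathcal N,T)=C_{\rm lin}(\mathcal N,T)=\overline C(\mathcal N,T).$$
2. *Otherwise, some single-sink disk network has $\overline C(\mathcal N,T)=1$ and $C(\mathcal N,T)\le k^2/(k^2+1)$.*

The first case is the typical one.

**Lemma 6.** *The twist-MDS matrices are the non-roots of a polynomial that is nonzero in every characteristic. A uniformly random $T\in\mathbb F_q^{k\times s}$ is twist-MDS with probability at least $1-\big(sk+k(k-1)\binom sk\big)/q$.*

*Proof:* Represent $\mathbf q_i$ by the signed maximal minors of $T_{Z_i}$, and multiply all the determinants in Definition 5. The product has degree at most $sk+k(k-1)\binom sk$. It is clearly nonzero for $k=1$.

For $k\ge2$, start from any MDS family $\mathbf q_1,\dots,\mathbf q_s$ over an extension field. Choose $\mathbf t_j\neq\mathbf 0$ orthogonal to $\mathbf q_j,\dots,\mathbf q_{j+k-2}$. Then $\mathbf q_{j-1}^T\mathbf t_j\ne0$. The pairing of $\mathbf t_a,\dots,\mathbf t_{a+k-1}$ with $\mathbf q_{a-1},\dots,\mathbf q_{a+k-2}$ is triangular and nonsingular. The resulting $T$ has the given parity directions, so it is twist-MDS. The probability bound follows from the Schwartz–Zippel lemma. ∎

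**Example 1.** Let $\omega$ have multiplicative order $s$, and let $\mathbf t_j=(1,\omega^j,\dots,\omega^{(k-1)j})^T$. Then $\mathbf q_i$ is the coefficient vector of $g(\omega^{-i}z)$, where $g$ has the roots $\omega^{-k+2},\dots,\omega^0$. All $k$ coefficients of $g$ are nonzero by the BCH bound. The $\mathbf q_i$ thus form a Vandermonde matrix with rescaled rows. Hence the first $k$ Fourier coefficients can be computed at the cut-set bound on every single-sink disk network.

The order of the sources matters. Over $\mathbb F_7$ with $k=3$, the evaluation points $1,3,2,6,4,5$ give such a target. In the order $1,-1,2,-2,3,-3$, the same points do not. There $\mathbf q_2,\mathbf q_4,\mathbf q_6$ represent $z^2-1$, $z^2-4$ and $z^2-2$, which are dependent.

### B. Achievability

We compare $T$ with the function computed by a generic code. The next lemma shows that twist-MDS targets have the largest parity ranks relevant to this comparison.

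**Lemma 7.** *Let $U_1,\dots,U_s$ have dimension $\ell$, and suppose that every $k$ cyclically consecutive ones have direct sum $X$. Let $Q_i=U(Z_i)^\perp$. For a family $\mathcal J$ of root windows, let $\zeta(\mathcal J)$ be the set of $i$ such that $Z_i$ contains all sources of some window in $\mathcal J$. Then*
$$\sum_{J\in\mathcal J}U(J)^\perp=\sum_{i\in\zeta(\mathcal J)}Q_i.$$

*Proof:* It suffices to treat one window $J$. The inclusion $\supseteq$ is clear. Both sides vanish if $J$ has at least $k$ sources, and equality is immediate if it has $k-1$.

Otherwise, let $J^-$ and $J^+$ extend $J$ by one source to the left and to the right. Together they contain at most $k$ consecutive sources, so $U(J^-)\cap U(J^+)=U(J)$. Thus $U(J)^\perp=U(J^-)^\perp+U(J^+)^\perp$. Downward induction completes the proof. ∎

*Proof of Theorem 5(1):* Write $\overline C=\ell/n$. Replace each edge of $\mathcal E$ by $n$ copies and each port by $\ell$ copies. Assign vectors of length $k\ell$ to the copies in reverse topological order. Copies entering $\gamma$ get vectors of indeterminates. Every other copy gets a combination, with new indeterminate coefficients, of the vectors on the copies leaving its head.

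Fix a set $A$ of $k$ consecutive sources, and consider paths from $o$ to $\gamma$ through their ports. A minimum cut consists of all copies of the ports in $A\setminus A'$ and all copies of an edge set $F$, for some $A'\subseteq A\cap I_F$. Its size is
$$\ell(k-|A'|)+n|F|\ge\ell(k-|A'|)+\ell\operatorname{Rank}(T_{A'})=k\ell.$$

Hence there are $k\ell$ edge-disjoint paths. Copying distinct unit vectors backward along them shows that the $k\ell$ vectors on the ports of $A$ have a nonzero determinant polynomial. Choose values in an extension field that make these determinants nonzero for all $A$.

Let $U'_j$ be the span of the vectors on port $j$. The spans on the other edges form a realization of $U'$ with load $n$. Lemma 7 applies to $U'$, and each of its spaces $Q_i$ has dimension $\ell$. Therefore
$$\rho_{U'}(\mathcal J)\le\ell\min\{k,|\zeta(\mathcal J)|\}.$$

For the data $U$ of the target, $Q_i=\mathbb F_q^\ell\otimes\mathbf q_i$. Since $T$ is twist-MDS, Lemma 7 gives
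$$\rho_U(\mathcal J)=\ell\min\{k,|\zeta(\mathcal J)|\}.$$
Corollary 1 and Lemma 2 give a linear code of rate $\overline C$. Theorem 1 is the matching converse. ∎

### C. The converse

**Lemma 8.** *Suppose that exactly $k$ edges enter $\gamma$, and that the $i$-th is unreachable from the sources in a set $Y_i$. If the column spaces of $T_{Y_1},\dots,T_{Y_k}$ share a nonzero vector, then $C(\mathcal N,T)\le k^2/(k^2+1)$.*

*Proof:* Take any $(\ell,n)$ code, with independent uniform sources and entropies in base $q$. Let $\mathbf y=(\mathbf y_1,\dots,\mathbf y_k)$ be the received messages, and let $\mathbf f$ be the target value. Since $\mathbf y$ determines $\mathbf f$, we have $H(\mathbf y\mid\mathbf f)\le k(n-\ell)$.

Let $\mathbf f_i$ be the class of $\mathbf f$ modulo $U(Y_i)$. The sources outside $Y_i$ determine both $\mathbf y_i$ and $\mathbf f_i$. Given these sources, $\mathbf f$ is uniform on the class $\mathbf f_i$. Hence
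$$H(\mathbf y_i\mid\mathbf f_i)=H(\mathbf y_i\mid\mathbf f)\le k(n-\ell).$$

The spaces $U(Y_i)$ share an $\ell$-dimensional subspace, so $H(\mathbf f_1,\dots,\mathbf f_k)\le(k-1)\ell$. It follows that
$$k\ell\le H(\mathbf y)\le(k-1)\ell+k^2(n-\ell).$$
Rearranging proves the lemma. ∎

*Proof of Theorem 5(2):* Below, every bundle has $k$ parallel edges. A cut containing a whole bundle has ratio at least one, and deleting part of a bundle disconnects nothing. It therefore suffices to examine cuts among the edges entering $\gamma$.

*Case 1: some $k$ consecutive columns are dependent.* Take a shortest dependent interval, and renumber so that it is $[d]$. Then $2\le d\le k<s$, and $\mathbf t_d$ lies in the span of $\mathbf t_1,\dots,\mathbf t_{d-1}$.

Use three intermediate nodes $u_1,u_2,u_3$. Join $\sigma_1,\dots,\sigma_{d-1}$ to $u_1$, the source $\sigma_d$ to $u_2$, and the remaining sources to $u_3$, all by bundles. Add bundles from $u_3$ to $u_1$ and to $u_2$. Finally, add $k-1$ edges from $u_1$ to $\gamma$ and one from $u_2$ to $\gamma$. This is a disk network.

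Cutting the outputs of $u_1$, of $u_2$, or of both gives the ratios $(k-1)/(d-1)$, $1$ and $1$. Thus $\overline C=1$. Lemma 8 applies with the sets $\{d\}$ and $[d-1]$, whose column spaces share $\mathbf t_d$.

*Case 2: every $k$ consecutive columns are independent, but $\{\mathbf q_i:i\in S\}$ is dependent for some $S$ of size $k$.* Here $k\ge2$. Take the ring grid of depth $s-k+1$. Its node $w_{i+1,s-k+1}$ is reachable exactly from the sources outside $Z_i$. For each $i\in S$, join this node to $\gamma$ by one edge. Delete the nodes that cannot reach $\gamma$.

The complements of any $c\ge1$ of the intervals $Z_i$ cover at least $\min\{s,s-k+c\}$ sources. Thus a nonempty source set $A$ lies in at most $\max\{k-|A|,0\}$ of the $Z_i$. It therefore reaches at least $\min\{k,|A|\}$ of the edges entering $\gamma$. So no source is deleted, and $\overline C=1$.

Some nonzero vector is orthogonal to every $\mathbf q_i$ with $i\in S$. It lies in the column space of each corresponding $T_{Z_i}$, so Lemma 8 applies. ∎

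The next example shows that linear codes can miss the bound when the sources occupy two faces.

**Example 2.** Let $T\in\mathbb F_q^{2\times4}$ be MDS, and hence twist-MDS. Consider the three-layer network whose middle nodes $v_1,\dots,v_5$ observe $\{1,2,3\}$, $\{1\}$, $\{2\}$, $\{3,4\}$ and $\{4\}$. It is planar, with $\sigma_1,\sigma_2$ on one face and $\sigma_3,\sigma_4$ on another. Its cut-set bound is $3/2$.

In a realization, let $V_i$ be the space on the edge $v_i\gamma$. Each of the spaces
$$P_1=\{u:u\otimes\mathbf t_1\in V_1\},\quad P_2=\{u:u\otimes\mathbf t_2\in V_1\},\quad P_4=\{u:u\otimes\mathbf t_4\in V_4\}$$
has dimension at least $\ell-n$, since the corresponding source has only one other middle node. Let $P$ be their intersection. Then $P\otimes\mathbf t_4\subseteq V_1\cap V_4$.

Identify $X/U_3$ with $\mathbb F_q^\ell$. The space $Y=(V_1+V_4)/U_3$ contains $P_1$, $P_2$ and $P_4$, and $\dim Y\le2n-\ell-\dim P$. Therefore
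$$3(\ell-n)\le\dim P+2\dim Y\le2(2n-\ell).$$
This gives $C_{\rm lin}\le7/5<3/2$.

### D. MDS targets

An MDS target need not be twist-MDS, as Example 1 shows. Its loss is nevertheless bounded.

**Corollary 2.** *For every MDS target and every single-sink disk network, $C_{\rm lin}\ge\overline C/2$.*

*Proof:* By Lemma 6, there is a matrix $T'$ over an extension field such that $T'$ and $T-T'$ are both MDS and twist-MDS. Both have the same cut-set bound as $T$. Compute each with half of every edge, using Theorem 5, and add the results. Then expand the code over $\mathbb F_q$ as in Lemma 2. ∎

On the cyclic three-layer network $\mathcal N_{s,s,\Sigma}$ of [19], middle node $v_i$ observes $\Sigma_i=[i:i+r-1]_s$. Here only some minors of the twist matter, and the MDS property makes them nonzero.

**Theorem 6.** *For every MDS target $T\in\mathbb F_q^{k\times s}$ and every $r\in[s]$,*
$$C(\mathcal N_{s,s,\Sigma},T)=C_{\rm lin}(\mathcal N_{s,s,\Sigma},T)=\frac{\min\{r+k-1,\,s\}}{k}.$$

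*Proof:* The converse and the case $r+k-1\ge s$ are in [19, Lemma 5 and Theorem 8]. Let $\ell=r+k-1<s$.

We claim that, among $\mathbf q_1,\dots,\mathbf q_\ell$, any $k$ vectors consecutive *modulo $\ell$* are independent. For a block that does not wrap around, this is [19, Lemma 6]. A wrapping block consists of $\mathbf q_1,\dots,\mathbf q_a$ and $\mathbf q_{\ell-k+a+1},\dots,\mathbf q_\ell$, and each part is independent. The first part is orthogonal to the columns in $[a-k+2:1]_s$, and the second to those in $[r+1:r+a]_s$. These are $k$ distinct columns because $\ell<s$. As $T$ is MDS, the two spans meet only in zero. This proves the claim, which also holds for every shift of the indices.

Order the edges $v_i\gamma$ cyclically. For each $i$, place $k$ checks $u\otimes\mathbf q_i$ on the window $(i-\ell+1,i)$, each with its own vector $u$ of $\ell$ indeterminates. Every gap is touched by the checks of $\ell$ consecutive indices.

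Fix a gap. For $b\in[\ell]$, use the $b$-th unit vector for one check of each index in the $b$-th block modulo $\ell$. Each index lies in exactly $k$ blocks, so this assigns all checks at the gap. By the claim, they form a basis. Every gap therefore has a nonzero determinant polynomial, and over an extension field we obtain a parity system.

Each edge is covered by $k(\ell-1)$ checks, so its space $V_i$ has dimension $k$. If the window of index $i$ covers $[j-r+1:j]_s$, then $j\in Z_i$, so its checks annihilate $U_j$. Lemma 4(1) gives $U_j\subseteq V([j-r+1:j]_s)$. Assigning $V_i$ to all edges at $v_i$ is thus a realization with load $k$. Lemma 2 gives rate $\ell/k$. ∎

## VI. Conclusion

Linear codes on disk networks are equivalent to trees of parity checks on cyclic windows. Only the number of checks on each window needs to be optimized, so the linear capacity is the value of a linear program that can be solved in polynomial time. For a single sink, the target enters only through its parity ranks. Comparing these ranks with those of a generic code gives a max-flow min-cut theorem, which holds on all disk networks exactly for twist-MDS targets.

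Three questions remain open. The first is whether $C=C_{\rm lin}$ for every target on a disk network. The second is whether the factor in Theorem 4 can be made constant. The third is how short an optimal code can be, since Theorem 3 computes the capacity efficiently but gives no polynomial bound on the block length.
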